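\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\po}{\mathcal{P}_\Omega}
\newcommand{\pp}{\mathcal{P}_\Omega^\perp}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inr}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The worst-case complexity of weighted soft-thresholding for matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
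Ga\"iffas and Lecu\'e replaced the non-convex minimization of a weighted nuclear norm by a fixed-point equation for weighted spectral soft-thresholding. We study the complexity of this equation for worst-case data and observation patterns. Fix rational regularization parameters and a non-increasing, eventually constant sequence of positive rational weights, at least two of which exceed the limit. We prove that finding any approximate solution, with the precision written in binary, is PLS-complete, even if each row and each column has at most one missing entry. For polynomially bounded data, it is PLS-hard even to come within an inverse polynomial distance of a solution. We also show, without any complexity assumption, that the fixed-point iterations have no uniform rate of convergence on bounded data of a fixed size. If exactly one weight exceeds the limit, finding an approximate solution is CLS-hard.
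\end{abstract}

\section{Introduction}

In this paper, we study the computational cost of reweighting in Matrix Completion. The standard way to fill in a low-rank matrix is nuclear norm minimization~\cite{CR}, whose penalized form is solved by iterating spectral soft-thresholding~\cite{MHT}. Motivated by reweighted $\ell_1$ minimization~\cite{CWB}, Ga\"iffas and Lecu\'e~\cite{GL} proposed to shrink large singular values less than small ones, and observed large gains in experiments. The same operator is now common in statistics and imaging~\cite{CDC,Gu,Lu}. Because the corresponding penalty is not convex, the estimator of~\cite{GL} is defined by a fixed-point equation. It is stated there that, with a ridge term, this equation has a unique solution, which the iterations approach geometrically fast. This is correct for constant weights, but a $2\times2$ example shows that it fails in general. Here we ask how much of the guarantee can be restored, by any algorithm and at any polynomial rate. The answer is negative already for weights as simple as $(2,2,1,\ldots,1)$: in the worst case, locating any one solution to inverse polynomial accuracy is at least as hard as every polynomial local search problem. Section~\ref{sec:eq} describes the equation and the upper bounds that do hold, Section~\ref{sec:lower} gives the lower bounds, and the proofs are in Section~\ref{sec:proofs}.

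\section{The weighted fixed-point equation}
\label{sec:eq}

We use the notations of~\cite{GL}. The entries of a matrix $A_0\in\R^{n\times n}$ are observed on a set $\Omega$. The operator $\po$ sets the other entries to zero, and $\pp(A)=A-\po(A)$. The operator, Frobenius and nuclear norms are $\norm{\cdot}$, $\norm{\cdot}_2$ and $\norm{\cdot}_1$, and $|\cdot|_2$ is the Euclidean norm. Singular values $\sigma_j(\cdot)$ and eigenvalues $\lambda_j(\cdot)$ are listed in non-increasing order.

Throughout the paper, we fix rational numbers $\lambda>0$, $\tau\ge0$ and
\begin{equation}\label{eq:weights}
w_1\ge\cdots\ge w_r>w_{r+1}=w_{r+2}=\cdots>0 .
\end{equation}
The case $r=0$ is that of constant weights. The letters $c,C$ denote positive constants that depend only on $(\lambda,\tau,w)$. Given a singular value decomposition (SVD) $B=\sum_j\sigma_ju_jv_j^\top$, weighted soft-thresholding returns
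\[
\sum_j\Big(\sigma_j-\frac{\lambda}{w_j}\Big)_+u_jv_j^\top .
\]
When singular values coincide, the result can depend on the SVD, and we write $S_\lambda^w(B)$ for the set of all results. The estimator of~\cite{GL} is a \emph{solution} $X$ of
\begin{equation}\label{eq:fp}
(1+\tau)X\in S_\lambda^w\big(\pp(X)+\po(A_0)\big),
\end{equation}
and it is computed by the iterations
\begin{equation}\label{eq:iter}
A^0=0,\qquad (1+\tau)A^{k+1}\in S_\lambda^w\big(\pp(A^k)+\po(A_0)\big).
\end{equation}
The theory in~\cite{GL} takes $\tau>0$, and the experiments take $\tau=0$. Our theorems cover both cases.

\subsection{Loss of uniqueness}

Theorems~4 and~5 of~\cite{GL} state that, for $\tau>0$, the solution $X$ is unique and
\begin{equation}\label{eq:claim}
\norm{X-A^k}_2\le\frac{\norm{\po(A_0)}_2}{\tau(1+\tau)^k}.
\end{equation}
Both are deduced from Proposition~3 there, according to which $S_\lambda^w$ is non-expansive. Its proof applies von Neumann's trace inequality to the numbers $\min(\sigma_j,\lambda/w_j)$ in the order of $j$. For non-constant weights these numbers need not be non-increasing, and the conclusion fails.

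Indeed, take $n=2$, $\tau>0$ and $\eta=\lambda/w_2-\lambda/w_1>0$. Observe only the two diagonal entries, both equal to some $a\ge\lambda/w_2+\eta/(2\tau)$. If both missing entries are filled with $z=\pm\eta/(2\tau)$, thresholding changes them into $z\pm\eta/2=(1+\tau)z$. So~\eqref{eq:fp} has at least two solutions. This elementary example leaves open the useful part of the statement, namely that \emph{some} solution can be found quickly.

\subsection{What the iterations guarantee}

We say that $X$ is an \emph{$\eps$-solution} if there are matrices $B$ and $B'\in S_\lambda^w(B)$ such that
\begin{equation}\label{eq:epssol}
\norm{B-\pp(X)-\po(A_0)}_2\le\eps\quad\text{and}\quad\norm{(1+\tau)X-B'}_2\le\eps .
\end{equation}
This notion is permissive, which makes lower bounds stronger. It includes the matrices that satisfy~\eqref{eq:fp} up to a residual $\eps$, and those within $\eps/(1+\tau)$ of a solution. We call \textsc{Wsst} the problem of computing a rational $\eps$-solution from $\Omega$ and from rational $\po(A_0)$ and $\eps\in(0,1)$, written in binary.

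The class PLS~\cite{JPY} consists of the search problems that reduce in polynomial time to the following one: given polynomial-time computable maps $\mathcal N$ (neighbor) and $\mathcal V$ (potential) on the bit strings of a given length, find $x$ with $\mathcal V(\mathcal N(x))\ge\mathcal V(x)$.

\begin{theorem}\label{thm:upper}
Equation~\eqref{eq:fp} always has a solution. For every $k\ge1$, one of $A^1,\ldots,A^k$ is an $\eps$-solution with $\eps=\norm{\po(A_0)}_2/\sqrt k$. The problem \textsc{Wsst} belongs to PLS.
\end{theorem}

Theorem~\ref{thm:upper} follows from the usual majorization argument; see~\cite{MSW,YKZ} for bounds of this type with non-convex spectral penalties. It is weaker than~\eqref{eq:claim} in two ways. The number of steps is polynomial in $1/\eps$ instead of $\log(1/\eps)$, and nothing is said about the distance to a solution. We now examine these two losses.

\section{Lower bounds for weighted soft-thresholding}
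\label{sec:lower}

The classical hardness results for matrix completion concern global optimization. Low-rank approximation with missing data is NP-hard~\cite{GG}, and completion remains hard under incoherence assumptions~\cite{HMRW}. More recently, verifying second-order optimality under a rank constraint was shown to be NP-hard~\cite{YGY}. These results do not apply to~\eqref{eq:fp}, where any fixed point is accepted, including an unstable one.

The closest results that we know of concern general optimization problems. Fearnley, Goldberg, Hollender and Savani~\cite{FGHS} proved that computing a Karush--Kuhn--Tucker (KKT) point of a quadratic polynomial on a cube is complete for the class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. Hollender and Zampetakis~\cite{HZ} proved that finding an approximate stationary point of a smooth bounded function on $\R^2$, given by an arbitrary polynomial-time program, is PLS-complete. In our problem the nonlinearity is fixed in advance, and an instance consists only of a partially observed matrix.

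\subsection{A completeness result}

Let $J$ be the adjacency matrix of a loopless graph on $N$ vertices with non-negative integer weights. A vector $s\in\{\pm1\}^N$ is a \emph{locally maximal cut} if $s_i(Js)_i\le0$ for all $i$. Finding one is PLS-complete~\cite{SY}.

\begin{theorem}\label{thm:main}
Assume that $r\ge2$. From a weighted graph, one can compute in polynomial time a symmetric rational $n\times n$ matrix $A_0$, a set $\Omega$ and a rational $\eps>0$ such that:
\begin{enumerate}
\item $\norm{A_0}\le Cn^C$, and each row and each column has at most one missing entry;
\item a locally maximal cut can be computed in polynomial time from any rational matrix whose entries are within $cn^{-1/8}$ of those of an $\eps$-solution.
\end{enumerate}
In particular, \textsc{Wsst} is PLS-complete.
\end{theorem}

Suppose that $r\ge2$ and that some problem in PLS has no polynomial-time algorithm. Then no algorithm finds an $\eps$-solution in time polynomial in the length of the data and $\log(1/\eps)$. Moreover, since exact solutions are $\eps$-solutions, no algorithm comes within distance $\rho$ of a solution in time polynomial in the length of the data, $\norm{\po(A_0)}_2$ and $1/\rho$. So both losses in Theorem~\ref{thm:upper} are necessary. Acceleration, continuation in $\lambda$ and other initializations cannot restore~\eqref{eq:claim}, even with a polynomial rate in place of the geometric one.

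A single larger weight already gives a hard problem.

\begin{theorem}\label{thm:one}
If $r=1$, then \textsc{Wsst} is CLS-hard.
\end{theorem}

For $r=0$ and $\tau>0$, the proof of~\eqref{eq:claim} in~\cite{GL} is valid. Hence, for $\tau>0$ and weights of the form~\eqref{eq:weights}, \textsc{Wsst} is solvable in polynomial time exactly when the weights are constant, unless all of CLS is solvable in polynomial time. We do not determine the exact class of the problem when $r=1$.

\subsection{No rate of convergence}

For the iterations~\eqref{eq:iter} themselves, no complexity assumption is needed.

\begin{theorem}\label{thm:rate}
Assume that $r\ge2$ and let $n=r+20$. There is a set $\Omega$ with the following property. For every large enough $k$, there is a matrix $A_0$ with $\norm{A_0}_2\le C$ such that $\norm{A^k-X}_2\ge c$ for every solution $X$ of~\eqref{eq:fp}, whichever SVDs are used in~\eqref{eq:iter}.
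\end{theorem}

Thus the factor $(1+\tau)^{-k}$ in~\eqref{eq:claim} cannot be replaced by any sequence tending to zero, even one that depends on $n$ and $\Omega$, and even if $X$ is the nearest solution.

\subsection{The mechanism}

Here is an informal guide to the proof, for $r=2$. We build a matrix in which different parts of the spectrum act on the missing entries in different ways. Singular values placed at the threshold $\lambda/w_3$ confine these entries to a small cube. The first singular value responds quadratically, with a Hessian that we can prescribe. The second one is the top of a cluster, and behaves like the largest eigenvalue of a matrix $T$ made of missing entries. The first two effects simulate a quadratic program on a cube, which gives Theorem~\ref{thm:one}. A global estimate shows that there is no solution far from the cube.

The natural quadratic relaxation of a cut problem has fractional KKT points, which are useless. The cluster removes them. We take two copies of the graph. If both have a fractional coordinate, the top eigenvector of $T$ lies in a $2\times2$ block and defines a unit vector $\xi\in\R^2$, which must point along the gradient in two such coordinates. The KKT conditions force the gradient to point along $-\xi$. So one copy has no fractional coordinate. This uses the fact that~\eqref{eq:fp} involves an actual SVD: an average of several SVDs would allow $\xi=0$. Finally, the top eigenvector is of unit size although $T$ is tiny, which makes the cut visible at inverse polynomial accuracy.

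Tying variables together by quadratic penalties is standard in this area, see~\cite{FGHS}. Producing a prescribed operator inside a degenerate eigenspace is in the spirit of the perturbation gadgets of~\cite{KKR}.

\begin{remark}
These are worst-case results with prescribed weights, which is the setting of Theorems~4 and~5 of~\cite{GL}. Our sets $\Omega$ are not random, our matrices are not of low rank, and we do not study the outer loop of~\cite{GL} that re-estimates the weights. There is no conflict with the experiments reported there.
\end{remark}

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:eq}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\norm{A}_{1,w}=\sum_j\sigma_j(A)/w_j$ and
\[
\cF(A)=\tfrac12\norm{\po(A-A_0)}_2^2+\tfrac\tau2\norm{A}_2^2+\lambda\norm{A}_{1,w}.
\]
Each element of $S_\lambda^w(B)/(1+\tau)$ minimizes $\frac12\norm{A-B}_2^2+\frac\tau2\norm A_2^2+\lambda\norm A_{1,w}$. This is Proposition~2 of~\cite{GL} without its uniqueness claim. It follows from von Neumann's inequality, since $(\sigma_j(B)-\lambda/w_j)_+$ is non-increasing in $j$. For $B=\pp(X)+\po(A_0)$, the function being minimized is $\cF(A)+\frac12\norm{\pp(A-X)}_2^2$. So one step of~\eqref{eq:iter} maps $X$ to a matrix $X^+$ with
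\begin{equation}\label{eq:descent}
\cF(X^+)+\tfrac12\norm{\pp(X^+-X)}_2^2\le\cF(X),
\end{equation}
and $X^+$ is an $\eps$-solution for $\eps=\norm{\pp(X^+-X)}_2$. The function $\cF$ is continuous and coercive. If $X$ minimizes it, then $X^+$ is a solution. Summing~\eqref{eq:descent} along the iterations, with $\cF\ge0$ and $\cF(0)=\frac12\norm{\po(A_0)}_2^2$, gives the second claim.

For the last claim, use a grid of mesh $2^{-p}$ in a ball containing a neighborhood of $\{\cF\le\cF(0)+1\}$. Let $\mathcal V$ be $\cF$ computed to precision $2^{-p}$. Put $\mathcal N(X)=0$ if $\mathcal V(X)>\mathcal V(0)$. Otherwise, let $\mathcal N(X)$ be a rounding of an element of $S^w_\lambda(B)/(1+\tau)$, for some $B$ within $2^{-p}$ of $\pp(X)+\po(A_0)$. A backward stable SVD computes it in polynomial time. For a polynomially large $p$, \eqref{eq:descent} holds with $\mathcal V$ and $\mathcal N(X)$ in place of $\cF$ and $X^+$, up to an error $\eps^2/8$. If $\mathcal V(\mathcal N(X))\ge\mathcal V(X)$, then $\norm{\pp(\mathcal N(X)-X)}_2\le\eps/2$, so $\mathcal N(X)$ is an $\eps$-solution.
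\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

We start with an intermediate problem. A point $x\in[-1,1]^d$ is a \emph{$\delta$-KKT point} of a function $f$ if, for every $k$,
\[
x_k>-1\ \Rightarrow\ \partial_kf(x)\le\delta,\qquad x_k<1\ \Rightarrow\ \partial_kf(x)\ge-\delta .
\]
Let $d\ge2$ and $d>m(m+1)/2$. We regard the last $m(m+1)/2$ coordinates of $x\in\R^d$ as the entries of a symmetric $m\times m$ matrix $T(x)=\sum_kx_kT_k$. For a quadratic polynomial $f$ and a unit vector $y\in\R^m$, put
\[
f_y(x)=f(x)-y^\top T(x)y .
\]
We say that $(x,y)$ is a \emph{$\delta$-critical pair} of $f$ if $x$ is a $\delta$-KKT point of $f_y$ and $y^\top T(x)y\ge\lambda_1(T(x))-\delta$. When $m=0$, everything involving $y$ is omitted, and a critical pair is just a KKT point of $f$.

\begin{proposition}\label{prop:cut}
From a weighted graph on $N$ vertices, one can compute in polynomial time a rational quadratic polynomial $f$, with $m=2N^2+2N+1$, and a rational $\delta>0$ with the following property. Number the coordinates of $\R^m$ from $0$. For every $\delta$-critical pair $(x,y)$, there are a locally maximal cut $s^*$ and $i_0\in\{0,N\}$ such that
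\[
s_i^*\,y_0\,y_{i_0+i}\ge\frac1{6\sqrt N}\qquad(1\le i\le N).
\]
\end{proposition}

From now on, $\theta=\lambda/w_{r+1}$ and $\eta_j=\theta-\lambda/w_j$, so that $\theta>\eta_1\ge\cdots\ge\eta_r>0$.

\begin{proposition}\label{prop:sim}
Assume that $r\ge2$ and $m\ge1$, or that $r=1$ and $m=0$. From a rational quadratic polynomial $f$ and a rational $\delta>0$, one can compute in polynomial time $A_0$, $\Omega$ and $\eps$, with $A_0$ symmetric and rational of size $n=5d+m+(r-2)_+$, that satisfy Point~1 of Theorem~\ref{thm:main} and the following. For every $\eps$-solution $X$, there is a $\delta$-critical pair $(x,y)$ such that:
\begin{enumerate}
\item the coordinates of $x$ can be computed from $X$ within $\delta$;
\item the off-diagonal entries of a prescribed $m\times m$ block of $(1+\tau)X$ are within $\delta$ of those of $\eta_r\,yy^\top$.
\end{enumerate}
\end{proposition}

Each of the two proofs uses its own small parameter $t>0$. The constants in $O(\cdot)$ do not depend on $t$, and they are at most $2^{p}$, where $p$ is a fixed polynomial in the length of the input of the proposition. Every condition ``$t$ is small enough'' is therefore met by a negative power of two with polynomially many bits.

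\subsubsection{Proof of Proposition~\ref{prop:cut}}

Let $M=2(J\oplus J)-I$, and let $I_1=\{1,\ldots,N\}$ and $I_2=\{N+1,\ldots,2N\}$ index the two copies of the graph. Let $\Lambda$ be an integer, given by Hadamard's inequality, that bounds the absolute values of all minors of $M$. Put $\rho=1/(2N^2\Lambda)$. For $\alpha,\beta\in[-1,1]^{2N}$, define
\[
s=\alpha-\beta,\quad h=Ms,\quad \mu_i=\frac{1-\alpha_i-\beta_i}{t},\quad f^0=\frac12s^\top Ms+\frac t2|\mu|_2^2 .
\]
Number the pairs $(i,j)\in I_1\times I_2$ by $l=1,\ldots,N^2$. Let $G=G(\alpha,\beta)$ be the $m\times m$ block diagonal matrix with blocks
\[
G_0=\frac{\rho}{8N}\begin{pmatrix}0&s^\top\\ s&0\end{pmatrix},\qquad
G_l=(l\rho-2\mu_i-2\mu_j)\begin{pmatrix}1&0\\0&1\end{pmatrix}+\begin{pmatrix}h_i&h_j\\h_j&-h_i\end{pmatrix}.
\]
It is an affine function of $(\alpha,\beta)$. We take $x=(\alpha,\beta,T)$,
\[
f(x)=f^0+\frac1{2t^5}\norm{T-t^2G}_2^2\qquad\text{and}\qquad\delta=t^5 .
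\]
Let $(x,y)$ be a $\delta$-critical pair.

\emph{Elimination of $T$.} The derivative of $f_y$ in an entry of $T$ is once or twice the same entry of $t^{-5}(T-t^2G)-yy^\top$. Since $t^2G=O(t)$ on the cube, the KKT conditions exclude the values $\pm1$ for the entries of $T$. Hence $t^{-5}(T-t^2G)=yy^\top+O(t^5)$. In particular $T=t^2G+O(t^5)$, so that
\begin{equation}\label{eq:top}
y^\top Gy\ge\lambda_1(G)-O(t^3).
\end{equation}
By the chain rule, $(\alpha,\beta)$ is an $O(t^5)$-KKT point of $f^0-t^2y^\top Gy$. It is therefore an $O(t)$-KKT point of $f^0$.

\emph{Free and pinned indices.} The derivatives of $f^0$ in $\alpha_i$ and $\beta_i$ are $h_i-\mu_i$ and $-h_i-\mu_i$, and $h=O(1)$. If $\alpha_i=-1$ or $\beta_i=-1$, then $\mu_i\ge1/t$. If $\alpha_i=\beta_i=1$, then $\mu_i=-1/t$. All these cases violate the KKT conditions, so two possibilities remain.
\begin{itemize}
\item Both $\alpha_i$ and $\beta_i$ lie in $(-1,1)$. We call $i$ \emph{free}. Then $h_i$ and $\mu_i$ are $O(t)$.
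\item One of them equals $1$ and the other lies in $(-1,1)$. We call $i$ \emph{pinned}, and put $s_i^*=1$ if $\alpha_i=1$ and $s_i^*=-1$ otherwise. Then $\mu_i=-s_i^*h_i+O(t)$ and $s_i^*h_i\le O(t)$. Also $s_i=s_i^*(1+t\mu_i)=s_i^*+O(t)$.
\end{itemize}
In both cases, $\mu_i=|h_i|+O(t)$.

The principal submatrix of $M$ on the free indices is congruent to the identity modulo $2$, so its determinant $\Delta$ is odd. We can thus extend $s^*$ to the free indices by requiring that $Ms^*$ vanish there. Then $s=s^*+O(t)$, and $\Delta s^*$ is an integer vector. For a pinned $i$, the integer
\[
\Delta(Ms^*)_i=2\big((J\oplus J)\Delta s^*\big)_i-\Delta s_i^*
\]
is odd, so $|(Ms^*)_i|\ge1/\Lambda$. Together with $s^*_ih_i\le O(t)$, this gives
\begin{equation}\label{eq:gap}
s_i^*(Ms^*)_i\le-1/\Lambda\quad\text{and}\quad|h_i|\ge1/\Lambda-O(t)\qquad\text{for pinned }i.
\end{equation}
Consequently, if the pair $l=(i,j)$ contains a pinned index, then
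\[
\lambda_1(G_l)\le l\rho-|h_i|-|h_j|+O(t)\le-1/(2\Lambda)+O(t).
\]
If both indices are free, both eigenvalues of $G_l$ are $l\rho+O(t)$. Finally, $\lambda_1(G_0)=\rho|s|_2/(8N)\le\rho/2$.

\emph{One copy is entirely pinned.} Suppose not, and let $l=(i,j)$ be the last pair made of two free indices. The eigenvalues of $G_l$ exceed those of all other blocks by at least $\rho/3$. By~\eqref{eq:top}, the part of $y$ outside this block has squared norm $O(t^3)$. Let $y',y''$ be the coordinates of $y$ in the block, and put
\[
\xi=(y'^2-y''^2,\ 2y'y''),\qquad\text{so that}\qquad|\xi|_2=y'^2+y''^2=1-O(t^3).
\]
The derivative $\frac12(\partial_{\alpha_i}-\partial_{\beta_i})$ acts as $\partial_{s_i}$ with $\mu$ held fixed. We have $M_{ii}=M_{jj}=-1$, and $M_{ij}=0$ because $i$ and $j$ lie in different copies. The $O(t^5)$-KKT conditions for $f^0-t^2y^\top Gy$ at the free indices $i$ and $j$ therefore give
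\[
(h_i,h_j)=-t^2\xi+O(t^5).
\]
But then
\[
\lambda_1(G)-y^\top Gy\ \ge\ |\xi|_2\,|(h_i,h_j)|_2-\inr{\xi,(h_i,h_j)}=2t^2+O(t^5),
\]
which contradicts~\eqref{eq:top}.

So all indices of $I_1$, or all indices of $I_2$, are pinned. On that copy, \eqref{eq:gap} gives $2s_i^*(Js^*)_i<1$. By integrality, $s^*$ restricts to a locally maximal cut. Every block $G_l$ with $l\ge1$ is now negative definite, and $1/2\le|s|_2\le2\sqrt{2N}$. Hence $G$ has a single positive eigenvalue, which is at least $\rho/(16N)$, with eigenvector $(1,s/|s|_2,0)/\sqrt2$. By~\eqref{eq:top}, we get $y_0y_i=s_i/(2|s|_2)+O(t)$ for $1\le i\le2N$. Since $4\sqrt2<6$, the proposition follows. \qed

\subsubsection{Proof of Proposition~\ref{prop:sim}}

If $r\ge2$, put $\eta=\eta_{r-1}$ and $\eta'=\eta_r$. If $r=1$, put $\eta=\eta_1$, and omit everything below that concerns $\R^m$ or the second singular vectors. Write $\nabla f(x)=Qx+\ell$. Fix constants $a,b>0$ with
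\[
a^2+b^2=1,\qquad b\le1/20,\qquad a^2\theta>\eta_1 .
\]
Besides $t$, we use a large parameter $g$. We write $\tO(s)$ for a quantity bounded by $Cd^Cs$, where $C$ does not depend on $f$, $g$ or $t$. We first choose $g=C_1d^{C_1}$, with a constant $C_1$ large enough to make the terms $\tO(1/g)$ below as small as needed. We then choose $t$. The constants in $O(\cdot)$ may depend on $g$.

\paragraph{The missing entries.}
Write $\R^{5d+m}=\cL\oplus\cR\oplus\R^m$. Choose orthonormal bases $(p_k,q_k)_{k\le d}$ of $\cL$ and $(p_k',q_k',o_k)_{k\le d}$ of $\cR$ such that
\[
e_k=ap_k+bq_k\qquad\text{and}\qquad e_k'=ap_k'+\frac b{\sqrt2}(q_k'+o_k)
\]
are vectors of the canonical basis. The missing entries are those in positions $(e_k,e_k')$ and $(e_k',e_k)$, for $k\le d$.

\paragraph{The matrix.}
Let $\phi=d^{-1/2}\sum_kq_k$. Define a block diagonal symmetric matrix $E$ by the following table.
\[
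\begin{array}{c|ccccc}
\text{subspace}&\spn(o_k)&\spn(p_k,p_k')&\spn(q_k)&\spn(q_k')&\R^m\\ \hline
E&-\frac\theta2I&0&\frac g2(I+\phi\phi^\top)&gI-\Gamma&\omega I
\end{array}
\]
Denote by $E_\cL$ and $E_\cR$ its restrictions to $\cL$ and $\cR$. To specify $\Gamma$ and $\omega$, put
\[
\kappa=\frac{b^2\theta}4\,e_k^\top\Big(E_\cL+\frac\theta2I\Big)^{-1}e_k\in\Big[\frac{a^2b^2}2,\frac{b^2}2\Big].
\]
This number depends neither on $k$ nor on $\Gamma$. We choose the $d\times d$ matrix $\Gamma$ so that
\begin{equation}\label{eq:H}
H:=\frac{\eta b^2}d\Big(e_k'^\top(gI-E_\cR)^{-1}e_l'\Big)_{k,l}=(\tau+\kappa)I-ta^2Q .
\end{equation}
The matrix in parentheses is $\frac{b^2}2\Gamma^{-1}+\big(\frac{a^2}g+\frac{b^2}{2g+\theta}\big)I$. So~\eqref{eq:H} determines $\Gamma$, and $\Gamma=\gamma I+O(t)$, where $\gamma\in[c/d,C/d]$ does not depend on $t$. We take $\omega=g-\gamma/2$.

Next, choose a linear map $F$ from $\R^m$ to $\spn(q_k,q_k')$ such that
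\begin{equation}\label{eq:F}
F^\top\phi=0\qquad\text{and}\qquad\eta'\inr{e_k,Fy}\inr{e_k',Fy}=y^\top T_ky\quad\text{for all }k,y .
\end{equation}
This is possible because each $y^\top T_ky$ is $0$, $y_i^2$ or $2y_iy_j$, a product of two linear forms. Moreover $T_1=0$, so we can take $F^\top q_1'=0$ and use $F^\top q_1$ to obtain $F^\top\phi=0$. Extend $F$ by zero on $\cL\oplus\cR$, so that $F^2=0$, and put
\[
E_t=\omega I+(I-t^2F)^\top(E-\omega I)(I-t^2F).
\]
Then $E_t=E+O(t^2)$, and the two matrices have the same compression to $\cL\oplus\cR$. The vectors $o_k$, $p_k$, $p_k'$ and $\phi$ remain eigenvectors, with eigenvalues $-\theta/2$, $0$, $0$ and $g$. Each vector $y+t^2Fy$ with $y\in\R^m$ lies in the eigenspace of $E_t$ for $\omega$.

Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto $\spn(o_k)$ and $\spn(p_k,p_k')$. The data matrix is
\[
A_0=\theta I+E_t+D,\qquad D=t^3\Pi_1+\frac{\sqrt2\,t^4}{(1+\tau)ab}\sum_k\ell_k(p_ko_k^\top+o_kp_k^\top).
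\]
If $r>2$, we append a fully observed diagonal block $(\theta+2g)I_{r-2}$. The matrix $A_0$ is positive definite, $\norm{A_0}\le3g$ and $\pp(A_0)=O(t^4)$.

\paragraph{Three lemmas.}
In the next three lemmas, $B$ is any matrix with $\norm{\po(B-A_0)}_2\le t^8$, and $B=\sum_j\sigma_ju_jv_j^\top$ is any SVD. We put
\[
Y=\pp(B-A_0)=Z+V,\qquad Z=\sum_kz_k(e_ke_k'^\top+e_k'e_k^\top),\qquad V^\top=-V .
\]
Thus $B=A_0+Y+O(t^8)$ and $2|z|_2^2\le\norm Y_2^2$.

Let $\clip(B)=\sum_j\min(\sigma_j,\theta)u_jv_j^\top$. This is the Euclidean projection of $B$ onto $\{W:\norm W\le\theta\}$, so it is $1$-Lipschitz for $\norm\cdot_2$. The compression of $Y$ to $\spn(q_k)$ and the appended block is zero, which shows that $\sigma_r\ge\theta+g/2-t^8$. Weighted soft-thresholding therefore returns $B-R$, where
\[
R=\clip(B)-\sum_{j\le r}\eta_ju_jv_j^\top .
\]
The first two lemmas will exclude solutions with a large $Y$.

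\begin{lemma}\label{lem:convex}
We have
\[
\inr{Y,\clip(B)}\ge\max\Big\{a^2\theta\norm Y_1-2d\theta^2,\ \frac{a^4}8\norm Y_2\min(\norm Y_2,\theta)\Big\}-O(t^3)\norm Y_2 .
\]
\end{lemma}

\begin{proof}
Let $B_0=A_0-D$, $W^*=\clip(B_0+Y)$ and $W_0=\clip(B_0)=\theta I-\frac\theta2\Pi_0$. Then $\clip(B)=W^*+O(t^3)$ and $\inr{Y,W_0}=0$. Let $Y_k,Y_k'$ be the entries of $Y$ in positions $(e_k,e_k')$ and $(e_k',e_k)$, and put $\nu_k=|Y_k|+|Y_k'|$. Given $s\in[0,1]^d$, let $W$ be obtained from $W_0$ by replacing its block on each plane $\spn(p_k,p_k')$ with
\[
\theta(1-s_k)\begin{pmatrix}1&0\\0&1\end{pmatrix}+\theta s_k\begin{pmatrix}0&\sgn Y_k\\ \sgn Y_k'&0\end{pmatrix},
\]
where $\sgn0=1$. Since $\norm W\le\theta$, we have $\norm{B_0+Y-W^*}_2\le\norm{B_0+Y-W}_2$. We also have $\norm{B_0-W^*}_2\ge\norm{B_0-W_0}_2$, and $B_0-W_0$ is orthogonal to $W-W_0$. Expanding the squares gives
\[
\inr{Y,W^*}\ge\inr{Y,W}-\tfrac12\norm{W-W_0}_2^2=\sum_k\big(a^2\theta s_k\nu_k-2\theta^2s_k^2\big).
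\]
Note that $\sum_k\nu_k=\norm Y_1$ and $|\nu|_2\ge\norm Y_2$. The choice $s_k=1$ gives the first bound. For the second, take $s$ proportional to $\nu$, with $|s|_2=a^2\min(\norm Y_2,\theta)/(4\theta)$.
\end{proof}

\begin{lemma}\label{lem:concave}
If $\norm Y_2\le Cd$, then
\begin{align*}
\sum_{j\le r}\eta_j\,u_j^\top Yv_j\le{}&\min\big\{2b\theta\norm Y_2,\ (\tau+\kappa)\norm Y_2^2\big\}\\
&+\big(\tO(1/g)+O(t)\big)\norm Y_2^2+O(t^4)\norm Y_2 .
\end{align*}
\end{lemma}

\begin{proof}
If $r>2$, the singular values of the appended block exceed all others by at least $g/2$. Up to $O(t^8)$, the first $r-2$ pairs of singular vectors lie in this block and the next two are orthogonal to it. We discard the block and these $r-2$ pairs, here and in the next lemma. The remaining two pairs are numbered $j=1,2$, and their coefficients are $\eta$ and $\eta'$.

\emph{Reduction to a symmetric matrix.} Put $\Sigma=A_0+Z$, $\xi_j=(u_j+v_j)/2$ and $\zeta_j=(u_j-v_j)/2$, so that $|\xi_j|_2^2+|\zeta_j|_2^2=1$. The singular vector equations become
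\begin{equation}\label{eq:sv}
(\Sigma-\sigma_jI)\xi_j=V\zeta_j+O(t^8),\qquad(\Sigma+\sigma_jI)\zeta_j=V\xi_j+O(t^8).
\end{equation}
Since $\Sigma\succeq-CdI$ and $\sigma_j\ge g/2$, we get
\begin{equation}\label{eq:zeta}
|\zeta_j|_2\le3|V\xi_j|_2/g+O(t^8).
\end{equation}
We also have
\begin{equation}\label{eq:uYv}
u_j^\top Yv_j=\xi_j^\top Z\xi_j-\zeta_j^\top Z\zeta_j+2\zeta_j^\top V\xi_j .
\end{equation}
The quadratic form $\xi^\top\Sigma\xi-\zeta^\top\Sigma\zeta+2\zeta^\top V\xi$ has eigenvalues $\pm\sigma_j(\Sigma+V)$, and its last term is at most $4\norm V^2|\xi|_2^2/g+g|\zeta|_2^2/4$. As $\lambda_2(\Sigma)\ge g/2$, the min-max principle gives
\begin{equation}\label{eq:inter}
\lambda_j(\Sigma)-t^8\le\sigma_j\le\lambda_j(\Sigma)+\tO(1/g)\qquad(j=1,2).
\end{equation}

Let $K$ be the restriction of $E+Z$ to $\cL\oplus\cR$. Since $Z$ exchanges $\cL$ and $\cR$, we have $\lambda_1(K)\ge\phi^\top K\phi=g$. For $v=v_\cL+v_\cR$ orthogonal to $\phi$,
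\[
v^\top Kv\le\Big(\frac g2+\frac g4\Big)|v_\cL|_2^2+\Big(g-\gamma+O(t)+\frac{4\norm Z^2}g\Big)|v_\cR|_2^2 .
\]
Hence $\lambda_2(K)\le g-3\gamma/4$. Now $\Sigma=\theta I+(K\oplus\omega I)+O(t^2)$. So every eigenvalue of $\Sigma$ except the first is at most $\theta+g-\gamma/3$, and $\lambda_2(\Sigma)=\theta+\omega+O(t^2)$ when $m\ge1$. Also $\lambda_1(\Sigma)\ge\phi^\top\Sigma\phi=\theta+g$.

\emph{The first pair.} Let $\chi=\chi_\cL+\chi_\cR$ be a unit top eigenvector of $K$ with $\inr{\chi,\phi}\ge0$. The eigenvector equation gives
\begin{equation}\label{eq:chi}
\chi_\cR=(\lambda_1(K)I-E_\cR)^{-1}Z\chi_\cL,\qquad|\chi_\cL-\inr{\chi,\phi}\phi|_2\le2\norm Z/g .
\end{equation}
In particular, $|\inr{e_k,\chi}|\le b/\sqrt d+\tO(1/g)$. So the vector $Z\chi_\cL=\sum_kz_k\inr{e_k,\chi}e_k'$ has norm at most $(1+\tO(1/g))\,b\norm Y_2/\sqrt{2d}$. Now $\chi^\top Z\chi=2\inr{\chi_\cR,Z\chi_\cL}$. We bound this first by using $|\chi_\cR|_2\le1$, and then by using~\eqref{eq:chi}, $\lambda_1(K)\ge g$ and~\eqref{eq:H}. This gives
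\begin{equation}\label{eq:head}
\eta\,\chi^\top Z\chi\le\min\big\{2b\theta\norm Y_2,\ (1+\tO(1/g))\norm H\,\norm Y_2^2\big\},
\end{equation}
where $\norm H=\tau+\kappa+O(t)$.

By~\eqref{eq:chi}, the part of $\chi$ orthogonal to $\phi$ is $O(\norm Y_2)$. Since $(E_t-E+D)\phi=0$, we get $\Sigma\chi=(\theta+\lambda_1(K))\chi+O(t^2\norm Y_2)$. By~\eqref{eq:sv} and~\eqref{eq:zeta}, $\Sigma\xi_1=\sigma_1\xi_1+\tO(\norm Y_2^2/g)+O(t^8)$. Both $\theta+\lambda_1(K)$ and $\sigma_1$ exceed $\lambda_2(\Sigma)$ by at least $\gamma/4$. Comparing both vectors with the top eigenvector of $\Sigma$, we obtain
\begin{equation}\label{eq:xi1}
\pm\xi_1=\chi+\tO(\norm Y_2^2/g)+O(t^2\norm Y_2+t^8).
\end{equation}
With~\eqref{eq:zeta} and~\eqref{eq:uYv}, this yields
\[
u_1^\top Yv_1=\chi^\top Z\chi+\big(\tO(1/g)+O(t^2)\big)\norm Y_2^2+O(t^8)\norm Y_2 .
\]

\emph{The second pair.} By~\eqref{eq:inter}, $\sigma_2-\theta$ is at distance at least $\gamma/5$ from the spectrum of $K$. Let $\bar\xi$ be the component of $\xi_2$ in $\cL\oplus\cR$, and note that $V\xi_2=V\bar\xi$. Projecting the first equation of~\eqref{eq:sv} on $\cL\oplus\cR$ and using~\eqref{eq:zeta}, we find $\frac\gamma5|\bar\xi|_2\le\tO(1/g)|\bar\xi|_2+O(t^2)$. Therefore
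\begin{equation}\label{eq:xi2}
\bar\xi=O(t^2),
\end{equation}
and $u_2^\top Yv_2=O(t^4)\norm Y_2$ by~\eqref{eq:zeta} and~\eqref{eq:uYv}. Together with~\eqref{eq:head}, this proves the lemma.
\end{proof}

The third lemma describes the equation near $A_0$. Let $\psi(s)=\sgn(s)(|s|-1)_+$. For a matrix $W$, let $[W]_k=\frac12(e_k^\top We_k'+e_k'^\top We_k)$, which depends only on the symmetric part of $W$.

\begin{lemma}\label{lem:local}
Assume that $Y=O(t^3)$, and put $x=a^2z/t^3$. There is a unit vector $y\in\R^m$ such that $y^\top T(x)y\ge\lambda_1(T(x))-O(t)$ and, for all $k$,
\begin{equation}\label{eq:local}
[\tau B+R]_k=t^4\,\partial_kf_y(x)+\frac{a^2t^3}2\psi(x_k)+O(t^5).
\end{equation}
Moreover, the block of $B-R$ on $\R^m$ is $\omega I+\eta'yy^\top+O(t)$.
\end{lemma}

\begin{proof}
We keep the notations of the previous proof and expand the three terms of $R$.

\emph{The term $\clip(B)$.} Since $\Sigma\succeq\frac\theta3I$, the equation $U\Sigma+\Sigma U=V$ has a unique solution, which is antisymmetric and $O(t^3)$. Then $B=e^U\Sigma e^U+O(t^6)$. As $e^U$ is orthogonal, $\clip(B)=e^U\clip(\Sigma)e^U+O(t^6)$. The term of first order in $U$ is antisymmetric, so $[\clip(B)]_k=[\clip(\Sigma)]_k+O(t^6)$.

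Write $\Sigma=\theta I+E_t+\Delta$, with $\Delta=D+Z=O(t^3)$. Let $\Pi_0'$ and $\Pi_1'$ be the spectral projections of $\Sigma$ for its eigenvalues near $\theta/2$ and near $\theta$, so that $\Pi_i'=\Pi_i+O(t^3)$. All other eigenvalues exceed $\theta$. Hence
\begin{equation}\label{eq:split}
\clip(\Sigma)=\theta I+(\Sigma-\theta I)\Pi_0'-\big(-\Pi_1'(E_t+\Delta)\Pi_1'\big)_+ ,
\end{equation}
where $(\cdot)_+$ is the positive part of a symmetric matrix, a $1$-Lipschitz map. Since $E_t\Pi_1=0$, we have $\Pi_1'(E_t+\Delta)\Pi_1'=\Pi_1\Delta\Pi_1+O(t^6)$. The matrix $\Pi_1\Delta\Pi_1$ is block diagonal, with block $t^3\left(\begin{smallmatrix}1&x_k\\x_k&1\end{smallmatrix}\right)$ on $\spn(p_k,p_k')$. So the last term of~\eqref{eq:split}, with its sign, contributes $\frac12a^2t^3\psi(x_k)+O(t^6)$.

For the middle term, we use $\Pi_0e_k=0$ and $E_t=E+O(t^2)$. The first-order formula for the spectral projection of an isolated eigenvalue~\cite[Chapter~II]{Kato} gives
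\[
\Pi_0'e_k=-\Pi_0\Delta\Big(E_\cL+\frac\theta2I\Big)^{-1}e_k+O(t^5).
\]
Moreover,
\[
(\Sigma-\theta I)\Pi_0'e_k'=-\frac{\theta b}{2\sqrt2}\,o_k+O(t^3),\qquad
\Delta o_k=\frac{bz_k}{\sqrt2}\,e_k+\frac{\sqrt2\,t^4\ell_k}{(1+\tau)ab}\,p_k .
\]
The contribution of the middle term is $\inr{\Pi_0'e_k,(\Sigma-\theta I)\Pi_0'e_k'}$, which therefore equals $\kappa z_k+t^4\ell_k/(1+\tau)+O(t^5)$. Since $[B]_k=z_k+t^4\ell_k/(1+\tau)+O(t^8)$, we conclude that
\begin{equation}\label{eq:part1}
[\tau B+\clip(B)]_k=(\tau+\kappa)z_k+t^4\ell_k+\frac{a^2t^3}2\psi(x_k)+O(t^5).
\end{equation}

\emph{The first pair.} The symmetric part of $u_jv_j^\top$ is $\xi_j\xi_j^\top-\zeta_j\zeta_j^\top$. By~\eqref{eq:zeta} and~\eqref{eq:xi1}, $\zeta_1=O(t^3)$ and $\pm\xi_1=\chi+O(t^5)$. By~\eqref{eq:chi} and $\lambda_1(K)=g+O(t^3)$, we have $\chi_\cL=\phi+O(t^3)$ and $\chi_\cR=(gI-E_\cR)^{-1}Z\phi+O(t^6)$. Since $Z\phi=bd^{-1/2}\sum_lz_le_l'$, the definition~\eqref{eq:H} gives
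\begin{equation}\label{eq:part2}
\eta[u_1v_1^\top]_k=(Hz)_k+O(t^5)=(\tau+\kappa)z_k-t^4(Qx)_k+O(t^5).
\end{equation}

\emph{The second pair.} By~\eqref{eq:xi2}, both $V\xi_2$ and $\Delta\xi_2$ are $O(t^5)$. Hence $\zeta_2=O(t^5)$, and~\eqref{eq:sv} gives
\begin{equation}\label{eq:res}
(\Sigma-\sigma_2I)\xi_2=O(t^8),\qquad(\theta I+E_t-\sigma_2I)\xi_2=O(t^5).
\end{equation}
Thus $\sigma_2-\theta$ is within $O(t^5)$ of an eigenvalue of $E_t$. By~\eqref{eq:inter}, this eigenvalue is $\omega$, so $(E_t-\omega I)\xi_2=O(t^5)$. Write
\[
\xi_2=\tilde y+t^2F\tilde y+v,\qquad\tilde y\in\R^m,\quad v\in\cL\oplus\cR .
\]
Then $(E_t-\omega I)\xi_2=(I-t^2F)^\top(E-\omega I)v$, so $v=O(t^5)$. Also $|\tilde y|_2=1+O(t^4)$, and we put $y=\tilde y/|\tilde y|_2$. By~\eqref{eq:F},
\begin{equation}\label{eq:part3}
\eta'[u_2v_2^\top]_k=t^4\,y^\top T_ky+O(t^5).
\end{equation}
Subtracting~\eqref{eq:part2} and~\eqref{eq:part3} from~\eqref{eq:part1} gives~\eqref{eq:local}.

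We now show that $y$ is almost a top eigenvector of $T(x)$. For any $y'\in\R^m$, the vector $\xi'=y'+t^2Fy'$ is annihilated by $D$ and by $E_t-\omega I$. By~\eqref{eq:F},
\[
\xi'^\top\big(\Sigma-(\theta+\omega)I\big)\xi'=c_0t^7\,y'^\top T(x)y',\qquad c_0=\frac2{\eta'a^2}.
\]
Take first $y'=\tilde y$. Adding $v$ to $\xi'$ changes the left side by $O(t^{10})$. So~\eqref{eq:res} yields
\[
\sigma_2=\theta+\omega+c_0t^7\,y^\top T(x)y+O(t^8).
\]
Next, let $y'$ be a unit top eigenvector of $T(x)$, and compress $\Sigma$ to the plane spanned by the orthogonal vectors $\phi$ and $\xi'$. We have $\phi^\top\Sigma\phi=\theta+g$ and $\phi^\top\Sigma\xi'=O(t^5)$. Interlacing gives
\[
\lambda_2(\Sigma)\ge\theta+\omega+c_0t^7\lambda_1(T(x))-O(t^{10}).
\]
Since $\sigma_2\ge\lambda_2(\Sigma)-t^8$, we obtain $y^\top T(x)y\ge\lambda_1(T(x))-O(t)$.

Finally, $B-\clip(B)=E_++O(t^2)$, $u_1v_1^\top=\phi\phi^\top+O(t^3)$ and $u_2v_2^\top=yy^\top+O(t^2)$. This gives the block of $B-R$ on $\R^m$.
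\end{proof}

\paragraph{End of the proof.}
Let $X$ be a $t^8$-solution, and let $B$ and $B'=B-R$ be as in~\eqref{eq:epssol}. Then $\norm{\po(B-A_0)}_2\le t^8$ and
\begin{equation}\label{eq:stat}
\pp(\tau B+R)=O(t^8).
\end{equation}
Taking the inner product with $Y$, and using $\pp(A_0)=O(t^4)$, we get
\begin{equation}\label{eq:balance}
\tau\norm Y_2^2+\inr{Y,\clip(B)}\le\sum_{j\le r}\eta_j\,u_j^\top Yv_j+O(t^4)\norm Y_2 .
\end{equation}
The sum on the right is at most $\eta_1\norm Y_1$, and $\eta_1<a^2\theta$. The first bound of Lemma~\ref{lem:convex} therefore gives $\norm Y_2\le\norm Y_1\le Cd$.

We can now insert Lemma~\ref{lem:concave} and the second bound of Lemma~\ref{lem:convex} in~\eqref{eq:balance}. If $\norm Y_2\ge\theta$, we obtain $(a^4/8-2b)\theta\le\tO(1/g)+O(t)$. This is false, because $a^4/8>0.12$ and $2b\le0.1$. Hence $\norm Y_2<\theta$, and we obtain
\[
\Big(\frac{a^4}8-\kappa-\tO(1/g)-O(t)\Big)\norm Y_2\le O(t^3).
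\]
As $\kappa\le b^2/2$, it follows that $Y=O(t^3)$.

Lemma~\ref{lem:local} and~\eqref{eq:stat} now give $x=O(1)$ and
\[
\partial_kf_y(x)+\frac{a^2}{2t}\psi(x_k)=O(t)\qquad\text{for all }k .
\]
In particular $\psi(x_k)=O(t)$. So the projection $\bar x$ of $x$ on the cube, given by $\bar x_k=x_k-\psi(x_k)$, is within $O(t)$ of $x$. We have $\psi(x_k)\ge0$ when $\bar x_k>-1$, and $\psi(x_k)\le0$ when $\bar x_k<1$. Hence $(\bar x,y)$ is an $O(t)$-critical pair. Moreover $\bar x_k=a^2[X]_k/t^3+O(t)$, and the block of $(1+\tau)X$ on $\R^m$ is $\omega I+\eta'yy^\top+O(t)$. We take $t$ so small that all these errors are less than $\delta/2$.

The entries of $A_0$ can be computed to any precision in polynomial time. We output a symmetric rational matrix within $t^8/2$ of $A_0$ in Frobenius norm, together with $\eps=t^8/2$. An $\eps$-solution for this matrix is a $t^8$-solution for $A_0$, which concludes the proof. \qed

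\subsubsection{Proof of Theorem~\ref{thm:main}}

Apply Proposition~\ref{prop:cut}, decrease $\delta$ if necessary so that $\delta\le\eta_r/(42N)$, and apply Proposition~\ref{prop:sim}. Let $X$ be an $\eps$-solution, and number the rows and columns of its prescribed block from $0$. There are a locally maximal cut $s^*$ and $i_0\in\{0,N\}$ such that
\[
s_i^*X_{0,i_0+i}\ge\frac{\eta_r}{7(1+\tau)\sqrt N}\qquad(1\le i\le N).
\]
We have $n\ge d\ge m^2/2\ge N^4$. So the signs of these entries are unchanged by errors of size $cn^{-1/8}$, with $c=\eta_r/(8(1+\tau))$. It remains to read the two candidate sign vectors and to test which one is a locally maximal cut. Hardness for PLS follows from~\cite{SY}, and membership from Theorem~\ref{thm:upper}. \qed

\subsubsection{Proof of Theorem~\ref{thm:one}}

By~\cite{FGHS}, it is CLS-hard to compute a $\delta'$-KKT point of a rational quadratic polynomial $f$ on a cube, when $\delta'$ is written in binary. Let $Q$ be the Hessian of $f$. Apply Proposition~\ref{prop:sim} with $m=0$ and a small $\delta$. From an $\eps$-solution, we obtain the coordinates of a $\delta$-KKT point $x$ within $\delta$. Replace by $\pm1$ those that are within $\delta$ of $\pm1$. The new point lies in the cube, is within $2\delta$ of $x$ in each coordinate, and lies on every facet that contains $x$. It is therefore a $(1+2\sqrt d\,\norm Q)\delta$-KKT point, and we choose $\delta$ so that this tolerance is at most $\delta'$. \qed

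\subsubsection{Proof of Theorem~\ref{thm:rate}}

We use the construction of Proposition~\ref{prop:sim}, without the final rounding, for $m=2$ and $d=4$. Then $n=r+20$. With $x=(x_1,T_{11},T_{22},T_{12})$, take
\[
f(x)=500\Big(x_1^2+4\big(T_{11}-\tfrac14\big)^2+\big(T_{22}-\tfrac12\big)^2+T_{12}^2\Big)\qquad\text{and}\qquad t=k^{-2}.
\]
Now $g$ and the constants in $O(\cdot)$ depend only on $(\lambda,\tau,w)$, so $\norm{A_0}_2\le C$. Each partial derivative of $y^\top T(x)y$ is at most $1$ in absolute value.

Let $X$ be a solution and $(x,y)$ the associated $O(t)$-critical pair. The KKT conditions show that each entry of $T(x)$ is within $0.002$ of the same entry of $\diag(\frac14,\frac12)$. Since $y$ is almost a top eigenvector, the square of its first coordinate is at most $0.1$.

Consider now the matrices $B^j=\pp(A^j)+\po(A_0)$, and the associated $R^j$, $x^j$ and $y^j$. We have $x^0=O(t)$ and
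\[
\pp(B^{j+1}-B^j)=-\frac1{1+\tau}\pp(\tau B^j+R^j).
\]
Suppose that $B^j$ is symmetric and that $x^j$ lies in the cube. Then $B^j$ is positive definite, so each of its SVDs is an eigendecomposition, and $B^{j+1}$ is symmetric. Lemma~\ref{lem:local} gives
\[
x^{j+1}=x^j-\frac{a^2t}{1+\tau}\big(\nabla f_{y^j}(x^j)+O(t)\big).
\]
By induction, these properties hold for all $j\le k$, with $x^j=O(1/k)$. Since $-\nabla f(0)=1000\,(0,1,\frac12,0)$, we get
\[
T(x^{k-1})=\frac{1000\,a^2}{(1+\tau)k}\Big(\diag\big(1,\tfrac12\big)+W\Big),
\]
where the entries of $W$ are at most $0.001+O(1/k)$ in absolute value. The vector $y^{k-1}$ maximizes the quadratic form of this matrix on the sphere up to $O(k^{-2})$. So the square of its first coordinate is at least $0.9$ when $k$ is large. By the last claim of Lemma~\ref{lem:local}, one entry of $A^k-X$ is at least $0.8\,\eta_r/(1+\tau)-O(t)$. \qed

\end{document}
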